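# Equilibria with Vanishing Frustration in the Repeated Market with Buying Rights

Claude

*Autonomous unpublished manuscript*

## Abstract

Tradable buying rights let an authority steer a scarce resource towards a desired allocation while leaving the trade to a market. Sychrovský, Černý and Loebl studied a repeated market of this kind with constant supply and incomes, and proposed strategies that asymptotically halve the buyers' frustration compared with the free market. We show that one half can be replaced by an arbitrarily small factor.

Suppose the traders know the horizon $T$ and the current round. For every $\theta\in[1/T,1-1/T]$ we construct a Nash equilibrium in which each buyer's frustration, in each round, is at most $\theta$ times its free-market value, and each seller earns exactly his total free-market revenue. In any deviating coalition, some member gains at most an amount that does not grow with $T$ for fixed $\theta$.

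Exact coalition-proofness depends on the sellers' storage cost $c$. We attain it for every $\theta\in(0,1)$ with $\theta>1-c$ once the horizon is long enough. The resulting constant $\max\{0,1-c\}$ is optimal in the worst case among profiles that preserve the sellers' free-market utilities and in which no seller ever offers more than his per-round supply.

## 1 Introduction

When an essential resource is scarce, a free market divides it according to income, which may have little to do with need. Rationing corrects this, but it is hard to administer and it can drive suppliers away. Comparisons of the two have a long history [Tobin 1952; Weitzman 1977], and rations that can be resold are known to serve the poor particularly well [Sah 1987].

We study the repeated market with *buying rights*, proposed by Loebl and introduced in [Jedličková et al. 2022]. In every round, an authority issues one unit of rights for each unit of the resource on offer. A purchase must be covered by rights, and buyers may sell rights to each other. The quality of the outcome is measured by *frustration*, the fraction of his entitlement that a buyer fails to obtain.

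The guarantees we know of for this system all stop at one half. For myopic buyers, Jedličková et al. [2022] and Loebl et al. [2025] bound individual frustration by $1/2$ under stationarity assumptions. Strategic traders were studied numerically by Sychrovský et al. [2023] and analytically by Sychrovský et al. [2025], whose model we adopt. The latter paper proposes the *Greedy* strategies, which give rights and the resource the same price. Its Theorem 3.5 states that they form a coalition-proof equilibrium. Its Theorem 3.16 states that their expected frustration is asymptotically at most half that of the free market.

The constant $1/2$ comes from the equality of the two prices. Loebl et al. [2025, Remark 1] observe that if the resource costs $p$ and a right costs $q$, then a single-round quantity they call potential frustration is at most $p/(p+q)$. Their algorithm yields $q=p$. We ask whether a much larger $q$ can be sustained among strategic long-term traders. There are three obstacles. Money received for rights can be spent only in later rounds. Sellers should not lose revenue. Finally, a seller can create rights by offering stored goods repeatedly, and this is more tempting when rights are expensive.

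We use two classical ideas. Valuing a coalition's trades at competitive prices is the standard way to show that it cannot gain; see Dubey [1982] for games with price-quantity offers. Reacting permanently to a deviation is the trigger strategy of Friedman [1971]. Neither settles the problem here, because a coalition can enlarge its own endowment of rights and go on trading internally.

### 1.1 Organization and contributions

Section 2 describes the model. Supply and incomes are constant, and the horizon $T$ is finite and known. Section 3 constructs the equilibria. Our main result, Theorem 3.13, reduces every buyer's frustration in every round to at most $\theta$ times its free-market value, while preserving each seller's total revenue. It holds for all claims and all distribution mechanisms, in three forms.

1. For every storage cost $c>0$ and every $\theta\in[1/T,1-1/T]$, the profile is an exact equilibrium. No coalition of buyers alone or of sellers alone can profit. In any other coalition, some member gains at most an amount independent of $T$ for fixed $\theta$.
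2. If $\theta>1-c$ and $T$ is large, the profile can be made exactly coalition-proof. This beats $1/2$ whenever $c>1/2$, and allows every $\theta\in(0,1)$ when $c\ge1$.
3. For every $c>0$ and $\theta\in(0,1)$, and for large $T$, there is such an equilibrium that uses no threats. It is exactly coalition-proof if the rules are changed so that the issued rights never exceed the per-round supply.

Section 4 shows that the threshold $1-c$ is sharp among profiles that preserve the sellers' utilities and in which, as under Greedy, sellers never offer more than their per-round supply. In particular, the properties claimed for Greedy cannot all hold when $c<1/2$.

Appendix A gives a two-round example in which Greedy is not an equilibrium for any $c$. Our proofs therefore use no result of the earlier paper. Our strategies use the round number, which Greedy does not. For $\theta<1/2$, Appendix B removes this dependence from the second result, and from the existence of an equilibrium when $T\ge6/\theta$.

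## 2 Problem Statement

The commodities *Good*, *Money* and *Right* are divisible. There are finite sets $S$ of sellers and $B$ of buyers, who meet in *Markets* $\tau=1,\dots,T$. Everyone starts with nothing. At the start of each Market, seller $s$ receives $g_s>0$ units of Good and buyer $b$ receives $m_b\ge0$ units of Money, where $\sum_s g_s=\sum_b m_b=1$. Buyer $b$ has a fixed *Claim* $D_b\ge0$. We write $g_{\min}=\min_s g_s$ and $z^+=\max\{0,z\}$.

A *distribution mechanism* assigns $\phi_b(V)\ge0$ units of Right to buyer $b$ when the volume $V$ is offered. Its dependence on the Claims is suppressed. We use only that each $\phi_b$ is nondecreasing and that $\sum_b\phi_b(V)=V$. An example is the *proportional* mechanism $\phi_b(V)=VD_b/\sum_{b'}D_{b'}$. Let $R_b=\phi_b(1)$.

### 2.1 Single-round Market

A Market proceeds as follows.

1. The sellers simultaneously post a volume, at most their stock, and a nonnegative price. Right is distributed for the total posted volume $V^\tau$.
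2. Each buyer may offer some of his Right at a price of his choice. He then bids a maximum volume and price for Good, and likewise for Right.
3. Trading has two stages. First, buyers purchase Good using the Right they have not offered. Then they purchase Good and Right in equal amounts.
4. A seller's utility is his revenue minus $c>0$ times his remaining stock, which he keeps. A buyer who now holds $G_b^\tau$ units of Good consumes $\min\{D_b,G_b^\tau\}$, and this is his utility. He keeps his remaining Good and Money. All Right expires.

Trades take place at the posted prices and within the bids. Cheaper offers are served first, and each stage continues while any trade is possible. Nothing below depends on how ties are handled. A buyer pays only from the Money he held at the start of the Market, so proceeds from Right become available in the next one. An item priced at zero requires no Money.

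Traders maximize the sum of their utilities, and strategies are pure. A seller sees all holdings. A buyer sees his own holdings and the current offers. The parameters and the Market number are public. Our equilibria withstand even deviations that depend on the entire history.

**Definition 2.1.** A joint deviation of a nonempty coalition is *profitable* if it strictly increases the utility of every member. A profile is an *equilibrium* if no single trader has a profitable deviation. It is *coalition-proof* if no coalition has one.

We take the term coalition-proof from Sychrovský et al. [2025]; the notion is the strong equilibrium of Aumann [1959]. A coalition is *one-sided* if it contains only buyers or only sellers. A seller *dumps* when he offers more than $g_s$. A profile is *dumping-free* if no seller's strategy dumps in any situation.

### 2.2 Frustration and the free market

The *frustration* of buyer $b$ in Market $\tau$, and the *expected frustration*, are

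$$
f_b^\tau=\left(1-\frac{G_b^\tau}{\phi_b(V^\tau)}\right)^+,
\qquad
\mathcal E_f^\tau=\frac1{\tau|B|}\sum_{t\le\tau}\sum_{b\in B}f_b^t ,
$$

with $f_b^\tau=0$ if $\phi_b(V^\tau)=0$.

In the free market, one unit of Good is offered in each Market at price one. Buyer $b$ purchases $m_b$ each time, and seller $s$ earns $g_sT$ in total. We denote the resulting frustrations by $\bar f_b^\tau$ and $\bar{\mathcal E}_f^\tau$.

**Definition 2.2.** A profile is *$\theta$-fair* if all Good is sold in every Market, every seller has total utility $g_sT$, and $f_b^\tau\le\theta\bar f_b^\tau$ for all $b$ and $\tau$.

In particular, a $\theta$-fair profile satisfies $\mathcal E_f^\tau\le\theta\bar{\mathcal E}_f^\tau$ for every $\tau$.

## 3 Repeated Market with Expensive Right

Fix $\theta\in(0,1)$ and put

$$
\kappa=1/\theta,\qquad \lambda=\kappa-1,\qquad x_b=\theta m_b+(1-\theta)R_b .
$$

Note that $\sum_b x_b=1$. We want buyer $b$ to purchase $x_b$ in every Market.

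### 3.1 Balanced strategy

We keep the joint price of a unit of Good and a unit of Right equal to $\kappa$, and vary only how it is split. At first it is all paid for Right, which gives poor buyers working capital. At the end it is all paid for Good, which passes that capital to the sellers.

**Definition 3.1.** A *schedule* is a sequence $0=p^1\le p^2\le\dots\le p^T=\kappa$ with sum $T$. We associate with it

$$
q^\tau=\kappa-p^\tau,\qquad
a_\tau=\sum_{t\le\tau}(1-p^t)=\sum_{t>\tau}(p^t-1),\qquad
\Delta=\max_{\tau<T}(p^{\tau+1}-p^\tau).
$$

Market $\tau$ is *on schedule* if, after receiving their endowments, every seller holds $g_s$ units of Good and every buyer holds $m_b+a_{\tau-1}R_b$ units of Money.

We have $a_\tau\ge0$ and $a_0=a_T=0$, so the first Market is on schedule. The sequence $q^\tau$ is nonnegative and nonincreasing, with mean $\lambda$. For $\theta=1/2$, an example of a schedule is $(0,1,\dots,1,2)$.

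**Definition 3.2.** The *Balanced* strategies are as follows.

- Seller $s$ offers $g_s$ at price $p^\tau$ if Market $\tau$ is on schedule. Otherwise he offers nothing.
- Buyer $b$ abstains from all trade unless every seller offers exactly $g_s$ at a common price $p\le\kappa$. In that case he offers $(R_b-x_b)^+$ units of Right at price $\kappa-p$. He bids for $x_b$ units of Good at price at most $p$, and for $(x_b-R_b)^+$ units of Right at price at most $\kappa-p$.

The *backlog* of seller $s$ is his stock at the start of a Market divided by $g_s$, so it is at least one. The *Guarded* strategies differ from the Balanced ones in one respect: a seller whose backlog exceeds that of some other seller by more than one offers his entire stock at price one.

The Balanced profile is dumping-free. The Guarded profile dumps only after a deviation.

**Lemma 3.3.** Under either profile, every Market is on schedule, buyer $b$ purchases $x_b$ in each Market, and seller $s$ has total utility $g_sT$.

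*Proof.* Suppose Market $\tau$ is on schedule. Since $\kappa x_b=m_b+\lambda R_b$, the net cost of the trades intended for $b$ is

$$
p^\tau x_b+q^\tau(x_b-R_b)=\kappa x_b-q^\tau R_b=m_b+(a_{\tau-1}-a_\tau)R_b. \tag{1}
$$

If $x_b\ge R_b$, this is his whole payment, and he can afford it because $a_\tau\ge0$.

If $x_b<R_b$, he must pay $p^\tau x_b\le m_b+(1-\theta)p^\tau R_b$ without using his proceeds. It suffices to check that $(1-\theta)p^\tau\le a_{\tau-1}$.

- If $\tau=1$, then $p^\tau=0$.
- If $\tau\ge2$ and $p^\tau\le1$, then $a_{\tau-1}\ge1-p^1=1$.
- If $p^\tau>1$, then $a_{\tau-1}\ge p^T-1=(1-\theta)\kappa$.

Thus all bids are affordable. As $\sum_b x_b=\sum_b R_b=1$, the bids for Good and for Right match the offers, and all of them are executed. By (1), buyer $b$ keeps $a_\tau R_b$ units of Money, so the next Market is on schedule. Seller $s$ stores nothing and earns $g_s\sum_\tau p^\tau=g_sT$. ∎

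### 3.2 Balanced and Guarded strategies form equilibria

**Theorem 3.4.** For every $c>0$ and every schedule, no one-sided coalition has a profitable deviation from the Balanced or the Guarded profile. In particular, both are equilibria. In any deviation of any coalition from the Guarded profile, some member gains at most

$$
\max_\tau a_\tau+2+\frac1{2cg_{\min}} . \tag{2}
$$

The proof consists of three lemmas. We first fix notation for a deviating coalition $C$, calling the other traders *outsiders*.

Let $g$ be the sum of $g_s$ over the sellers in $C$. Let $m,R,x,\phi_C$ be the sums of $m_b,R_b,x_b,\phi_b$ over its buyers. In Market $\tau$, let

- $y^\tau$ be the Good purchased by its buyers;
- $\sigma^\tau$ be the Good sold by its sellers;
- $Z^\tau=Z^{\tau-1}+g-\sigma^\tau$ be the stock its sellers keep, with $Z^0=0$;
- $r^\tau$ be $y^\tau$ plus its net sales of Right to outsiders.

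Every purchase is covered by Right, so $r^\tau\le\phi_C(V^\tau)$. In particular, $r^\tau\le R$ whenever $V^\tau\le1$.

Write $W=\sum_\tau Z^\tau$ and $X=\sum_\tau y^\tau-xT$. Let $U$ be the total utility of the sellers in $C$ minus $gT$.

Without the deviation, buyer $b$ has utility $T\min\{D_b,x_b\}$. He can therefore gain only by purchasing more than $x_bT$ in total. In a profitable deviation, then, $X>0$ if $C$ contains a buyer, and $U>0$ if it contains a seller. Otherwise the respective quantity is zero. Moreover, such a coalition cannot contain all sellers, since they already collect all the Money.

We say that the outsiders *respect the schedule* if, in each Market $\tau$, they sell Good and Right for at least $p^\tau$ and $q^\tau$, and buy them for at most these prices. Balanced outsiders do so whenever one of them is a seller.

**Lemma 3.5.** If the outsiders respect the schedule, then

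$$
U+\kappa X\le\sum_\tau q^\tau(r^\tau-R)-(c-\Delta)W. \tag{3}
$$

*Proof.* The net payment from the outsiders to $C$ in Market $\tau$ is at most

$$
p^\tau(\sigma^\tau-y^\tau)+q^\tau(r^\tau-y^\tau)=p^\tau\sigma^\tau+q^\tau r^\tau-\kappa y^\tau. \tag{4}
$$

The revenue of the sellers in $C$ is at most $mT$ plus the sum of these payments. Using $gT=g\sum_\tau p^\tau$ and $\kappa xT=mT+R\sum_\tau q^\tau$, we obtain

$$
U+\kappa X\le\sum_\tau p^\tau(\sigma^\tau-g)+\sum_\tau q^\tau(r^\tau-R)-cW .
$$

The first sum equals $\sum_{\tau<T}(p^{\tau+1}-p^\tau)Z^\tau-p^TZ^T$, which is at most $\Delta W$. ∎

**Lemma 3.6.** No one-sided coalition has a profitable deviation from either profile.

*Proof.* Let $C$ consist of sellers. We may assume that some seller is an outsider. He offers exactly $g_s$ only at price $p^\tau$, since a dumping Guarded seller offers more than $2g_s$. The buyers therefore trade only when every seller offers $g_s$ at price $p^\tau$. No seller can then earn more than $g_sT$.

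Let $C$ consist of buyers. Under the Balanced profile, $V^\tau\le1$ and $W=0$, so (3) gives $X\le0$. Under the Guarded profile, all backlogs lie in $[1,2]$ in the first Market that is off schedule. Nobody offers anything, and the differences between backlogs never change again. The sellers thus act exactly as Balanced sellers do. ∎

**Lemma 3.7.** If $C$ contains a seller and the outsiders are Guarded, then $U$ is at most (2).

*Proof.* If no member ever sells Good at a price above one, then $U\le0$. Otherwise let $t$ be the last Market in which this happens. Let $j\ge1$ be the largest backlog in $C$ at the start of Market $t$, and let $A=\max_\tau a_\tau=\sum_\tau(1-p^\tau)^+$.

An outside seller who dumps in Market $t$ sells out, because cheaper offers are served first. One who does not dump has backlog at most $j+1$. Hence every outside seller $s$ has sold at least $(t-j-1)g_s$ by the end of Market $t$. In each Market $\tau$ he either sells at price one, or sells at most $g_s$ at price $p^\tau$. His revenue so far is thus at least $(t-j-1-A)g_s$.

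Only $t$ units of Money have entered the system, so the sellers in $C$ have earned at most $gt+(1-g)(j+1+A)$. Afterwards they sell at most $gj+g(T-t)$ units, at prices at most one. Their total revenue is at most $gT+j+1+A$.

The member $s$ with backlog $j$ kept at least $(j-i)g_s$ units after Market $t-i$, for every integer $1\le i<j$. His storage cost is at least $cg_{\min}(j-1)^2/2$. Therefore

$$
U\le A+2+(j-1)-\frac{cg_{\min}}2(j-1)^2\le A+2+\frac1{2cg_{\min}} . \qquad ∎
$$

Lemmas 3.6 and 3.7 prove Theorem 3.4.

When the price rises slowly, no reaction to deviations is needed. In the *unconditional* profile, each trader makes the offers and bids of Lemma 3.3 whatever he observes. A buyer only cuts his offer of Right down to the amount he holds.

**Proposition 3.8.** If $\Delta\le c$, no one-sided coalition has a profitable deviation from the unconditional profile. If, in addition, the authority issues $\phi_b(\min\{V,1\})$ in place of $\phi_b(V)$, the profile is coalition-proof.

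*Proof.* The outsiders respect the schedule, so by (3) it suffices to show that $r^\tau\le R$. A coalition of sellers has $r^\tau=R=0$. A coalition of buyers faces $V^\tau=1$. Under the modified rule, no coalition is ever issued more than $R$. ∎

### 3.3 Balanced strategies are coalition-proof when storage is costly

We return to the unmodified rules. A mixed coalition can now leave the other traders, build up a stock, and use it to generate Right. We show that the cost of that stock outweighs the benefit when $c>1-\theta$.

For an integer $N\ge1$, call a schedule *$N$-smooth* if $\Delta\le2\kappa/N$ and its last $N$ prices equal $\kappa$.

**Theorem 3.9.** Let $\gamma=c+\theta-1>0$ and $N\ge4\kappa/\gamma$. For every $N$-smooth schedule, the Balanced profile is coalition-proof.

*Proof.* Since $\gamma<c$, we have $\Delta\le c/2$ and $N>4\lambda/c$.

Suppose that $C$ has a profitable deviation. Then some seller is an outsider. Once a Market is off schedule, he keeps his stock, and all later Markets are off schedule too. Hence the Markets on schedule are $1,\dots,k$ for some $k\ge1$.

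For $\tau\le k$ we have $V^\tau\le1$, and so $r^\tau\le R$. For $\tau>k$ the outsiders do not trade, so $r^\tau=y^\tau=\sigma^\tau$. Put

$$
n=T-k,\qquad h=g-R,\qquad \delta=1-R .
$$

We bound the coalition's early trades, its storage cost and its revenue in turn.

**Lemma 3.10.** In every Market $\tau<k$, the sellers in $C$ earn $gp^\tau$, and $y^\tau\le x$.

*Proof.* Markets $\tau$ and $\tau+1$ are on schedule. So all Good is sold in Market $\tau$, and the buyers' total Money goes from $1+a_{\tau-1}$ to $a_\tau$. The sellers thus earn $p^\tau$, of which the outsiders take $(1-g)p^\tau$.

By (1), the net payment to $C$ is

$$
gp^\tau+(a_\tau-a_{\tau-1})R-m=gp^\tau+q^\tau R-\kappa x .
$$

By (4), it is at most $gp^\tau+q^\tau R-\kappa y^\tau$. ∎

**Lemma 3.11.** We have $h>0$, $n>N$ and $cW\ge(cn-2\lambda)\delta$.

*Proof.* Suppose that $\tau>k$ and $y^\tau>R$. Then $V^\tau>1$, and all offered Good belongs to $C$. The Right issued to the outsiders is unused, so

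$$
Z^\tau\ge V^\tau-\phi_C(V^\tau)=\sum_{b\in B\setminus C}\phi_b(V^\tau)\ge\delta. \tag{5}
$$

We claim that for all $t\ge k$,

$$
\sum_{\tau=k}^t(r^\tau-R)\le(t-k)h^+ . \tag{6}
$$

This holds for $t=k$. If $t>k$ and $r^t\le R$, it follows from the case $t-1$. If $r^t>R$, then $Z^t\ge\delta$ by (5). Outsiders purchase Right only together with Good, so $r^k$ is at most the total Good sold in Market $k$, which is at most $1-Z^k$. Hence

$$
\sum_{\tau=k}^t r^\tau\le(1-Z^k)+\bigl(Z^k+(t-k)g-Z^t\bigr)\le R+(t-k)g ,
$$

which gives (6).

As $q^\tau$ is nonnegative and nonincreasing, summation by parts turns (6) into

$$
\sum_{\tau\ge k}q^\tau(r^\tau-R)\le h^+Q,
\qquad\text{where } Q=\sum_{\tau>k}q^\tau\le\lambda n .
$$

The terms of (3) with $\tau<k$ are nonpositive, so

$$
0<U+\kappa X\le h^+Q-\tfrac c2W. \tag{7}
$$

Thus $h>0$ and $Q>0$. The last $N$ values of $q^\tau$ vanish, so $n>N$.

For $\tau>k$, either $y^\tau\le R$ and the stock grows by at least $h$, or (5) applies. By induction, $Z^{k+i}\ge\min\{ih,\delta\}$. Therefore

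$$
W\ge\int_0^n\min\{uh,\delta\}\,du
\ge\max\left\{\frac n2\min\{nh,\delta\},\ n\delta-\frac{\delta^2}{2h}\right\}. \tag{8}
$$

The first bound in (8), together with (7), gives $c\min\{nh,\delta\}<4\lambda h$. Since $cn>4\lambda$, this forces $c\delta<4\lambda h$. The second bound in (8) now gives $cW\ge cn\delta-2\lambda\delta$. ∎

**Lemma 3.12.** We have $U\le\bigl(n(1-\theta)+\kappa+1\bigr)\delta-cW$.

*Proof.* The buyers in $C$ start Market $k$ with $m+a_{k-1}R$ units of Money and later receive $nm$. The outsiders pay $C$ at most $\kappa(1-x)=\kappa\delta-(m-R)$ in Market $k$, and nothing afterwards. Without the deviation, the sellers in $C$ would earn $g(n+1+a_{k-1})$ from Market $k$ on. By Lemma 3.10 and $h>0$,

$$
U\le n(m-g)-(1+a_{k-1})h+\kappa\delta-cW\le n(m-g)+\kappa\delta-cW .
$$

If $m\le R$, then $m-g<0$ and we are done.

If $m>R$, then $C$ contains a buyer, so $X>0$. Also $x=R+\theta(m-R)>R$. Lemma 3.10 and $y^k\le1-Z^k$ give

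$$
0<X\le y^k+Z^k+ng-(n+1)x\le\delta+n(g-x).
$$

Since $m-x=(1-\theta)(m-R)\le(1-\theta)\delta$, we obtain $n(m-g)\le n(1-\theta)\delta+\delta$. ∎

Lemmas 3.11 and 3.12 give $U\le(3\kappa-1-n\gamma)\delta\le0$, because $n\gamma>4\kappa$. But $h>0$ means that $C$ contains a seller, so $U>0$. This contradiction proves Theorem 3.9. ∎

### 3.4 Upper-bounding the frustration

It remains to choose the schedules and compare the outcome with the free market.

**Theorem 3.13.** Consider a Repeated Market with any Claims, any distribution mechanism and any $c>0$. Let $\theta\in(0,1)$.

**(a)** If $1/T\le\theta\le1-1/T$, there is a $\theta$-fair equilibrium from which no one-sided coalition can profitably deviate. In any deviation of any coalition, some member gains at most $1/\theta+2+1/(2cg_{\min})$ in total. The price of Good is one in all but at most $\lceil1/\theta\rceil+\lceil1/(1-\theta)\rceil$ Markets.

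**(b)** If $\theta>1-c$ and

$$
T\ge T_0:=\frac3{\theta(1-\theta)}\left\lceil\frac4{\theta(c+\theta-1)}\right\rceil,
$$

there is a $\theta$-fair, dumping-free, coalition-proof equilibrium. The price of Good is one in all but at most $T_0$ Markets.

**(c)** If $T\ge\frac3{\theta(1-\theta)}\left\lceil\frac2{\theta c}\right\rceil$, there is a $\theta$-fair unconditional equilibrium. It is coalition-proof if the authority issues $\phi_b(\min\{V,1\})$ in place of $\phi_b(V)$.

*Proof.* We first show that the play of Lemma 3.3 is $\theta$-fair. A buyer who always purchases $y$ holds $y+e(y)$ after the trading in Market $\tau$, where $e(y)=(\tau-1)(y-D_b)^+$. If $m_b\ge R_b$, then $x_b\ge R_b$ and $f_b^\tau=0$. Otherwise $x_b\ge m_b$, so $e(x_b)\ge\theta e(m_b)$ and

$$
R_b-x_b-e(x_b)\le\theta\bigl(R_b-m_b-e(m_b)\bigr).
$$

Taking positive parts and dividing by $R_b$ gives $f_b^\tau\le\theta\bar f_b^\tau$.

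For (a), let

$$
a_\tau=\min\{\tau,\ \kappa,\ \lambda(T-\tau)\},\qquad p^\tau=1+a_{\tau-1}-a_\tau .
$$

The sequence $a_\tau$ is concave with $a_0=a_T=0$. The bounds on $\theta$ give $a_1=1$ and $a_{T-1}=\lambda$. Hence $p$ is a schedule. It equals one whenever $\tau-1\ge1/\theta$ and $T-\tau\ge1/(1-\theta)$. Apply Theorem 3.4 to the Guarded profile.

For (b) and (c), we construct an $N$-smooth schedule whenever $T\ge3N/(\theta(1-\theta))$. Let

$$
F_\alpha(\tau)=\min\{1,(\tau-\alpha)^+/N\}.
$$

For $0\le\alpha\le T-N$ we have $\sum_{\tau=1}^TF_\alpha(\tau)=T-\alpha-(N-1)/2$. This is a direct summation for integer $\alpha$, and both sides are affine between consecutive integers. Set

$$
\alpha=\frac{2N}\theta-\frac{N-1}2,\qquad
\beta=T-\frac{2N}{1-\theta}-\frac{N-1}2,\qquad
p=F_\alpha+\lambda F_\beta . \tag{9}
$$

Then $\alpha\ge1$ and $\alpha+N\le\beta\le T-2N$. So $p$ is nondecreasing, starts at zero, has steps at most $\kappa/N$, and equals $\kappa$ in the last $N$ Markets. Its sum is $T-2N/\theta+2N\lambda/(1-\theta)=T$.

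The price equals one for $\alpha+N\le\tau\le\beta$. This excludes at most $2N/(\theta(1-\theta))+N+1\le3N/(\theta(1-\theta))$ Markets.

Part (b) follows from Theorem 3.9 with $N=\lceil4\kappa/(c+\theta-1)\rceil$. Part (c) follows from Proposition 3.8 with $N=\lceil2\kappa/c\rceil$. ∎

Taking $\theta=1/T$ in (a), each buyer's frustration summed over the whole horizon is at most one. Taking $\theta=T^{-1/2}$ on a fixed instance, three quantities are $O(T^{-1/2})$ at once: the frustration factor, the fraction of Markets with price different from one, and the gain per Market that a coalition can secure for all its members.

## 4 Lower-Bounding the Frustration

We now show that the threshold in Theorem 3.13(b) cannot be lowered without dumping, even if coalitions ignore gains of order $o(T)$.

**Theorem 4.1.** Let $0<c<1$ and $0<\theta<1-c$. There are an instance with two sellers, two buyers and the proportional mechanism, and a constant $\eta>0$, such that the following holds for all large $T$. If a dumping-free profile satisfies $\mathcal E_f^T\le\theta\bar{\mathcal E}_f^T$ and gives each seller utility at least $(1-\eta)g_sT$, then a seller and a buyer can jointly deviate so that each gains at least $\eta T$.

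*Proof.* Choose $\rho\in[4/5,1)$ and $\nu$ with $c/\rho<\nu<1-\theta$. Let

$$
g_2=\nu(1-\rho),\quad g_1=1-g_2,\quad (m_1,m_2)=(1,0),\quad (D_1,D_2)=(2\rho,\,2-2\rho).
$$

Buyer 1 is issued $\rho V$ units of Right. Put $z=(1-\rho)/\rho$. Then $z\le1/4$ and $cz<g_2<1/5$.

*Utilities under the profile.* Seller 1 has utility at most $T-(1-\eta)g_2T$.

In the free market the two buyers have frustrations $0$ and $1$, so $\sum_\tau f_2^\tau\le\theta T$. Since the profile is dumping-free, $V^\tau\le1$. Buyer 2 therefore consumes at least $(1-f_2^\tau)(1-\rho)V^\tau$ in Market $\tau$. The utility of buyer 1 is thus at most

$$
\sum_\tau V^\tau\bigl(\rho+(1-\rho)f_2^\tau\bigr)\le\bigl(\rho+\theta(1-\rho)\bigr)T .
$$

*The deviation.* Seller 1 always offers his entire stock and sells all but $z$ of it to buyer 1. The amount $\sigma$ to be sold is $g_1-z$ in the first Market and $g_1$ afterwards, so $1/2<\sigma<1$. Buyer 1 never trades Right, so buyer 2 never has Money.

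Let $(v,p)$ be the offer of seller 2. Seller 1 can compute it, as strategies are pure and both sellers have the same information. Since $v\le g_2$, the total volume satisfies $V=\sigma+z+v\le1/\rho$. Buyer 1 thus receives $\rho V\ge V-z=\sigma+v$ units of Right.

Let $M\ge1$ be his Money, and assume $T\ge4$. The pair acts as follows.

1. If $v=0$ or $p>1/\sigma$, seller 1 asks $1/\sigma$. Buyer 1 purchases $\sigma$ from him and pays one.
2. If $v>0$, $0<p\le1/\sigma$ and $M<\sqrt T$, seller 1 asks $p/2$. Buyer 1 purchases $\sigma$ from him and pays at most $1/2$.
3. Otherwise $p\le1/\sigma$, and either $p=0$ or $M\ge\sqrt T\ge2$. In both cases $p(\sigma+v)<M$. Seller 1 asks $(M-pv)/\sigma$, which exceeds $p$, and buyer 1 bids for $\sigma+v$ up to this price. The cheaper offer is cleared first and costs him $pv\le1$. His remaining Money buys exactly $\sigma$ from seller 1.

By induction, buyer 1 ends every Market with less than $\sqrt T$ units of Money. Seller 2 is paid only in Markets where buyer 1 spends at least $\sqrt T$. There are at most $\sqrt T$ of them, and he receives at most one in each.

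Seller 1 therefore has utility at least $T-2\sqrt T-czT$. As $D_1>1$, buyer 1 has utility at least $g_1T-z$. Their gains are at least

$$
\bigl((1-\eta)g_2-cz\bigr)T-2\sqrt T
\qquad\text{and}\qquad
(1-\rho)(1-\theta-\nu)T-z .
$$

Both exceed $\eta T$ when $\eta$ is small and $T$ is large. ∎

Together with Theorem 3.13(b), this determines the optimal constant for dumping-free profiles.

**Corollary 4.2.** Fix $c>0$. Consider those $\theta\in(0,1)$ for which every instance has a $\theta$-fair, dumping-free, coalition-proof equilibrium for all large $T$. Their infimum is $\max\{0,1-c\}$.

**Remark 4.3.** Greedy is dumping-free. According to Sychrovský et al. [2025], it sells all Good at a price tending to one and asymptotically halves the expected frustration. For $c<1/2$, Theorem 4.1 with $1/2<\theta<1-c$ gives an instance where these properties are incompatible with coalition-proofness.

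## 5 Conclusion

The factor $1/2$ is not a limit of the Repeated Market. With constant supply and incomes, there are equilibria that reduce frustration to a $1/T$ fraction of its free-market value and leave each seller's total revenue unchanged. The obstacle to coalition-proofness is that stored Good generates Right. Among dumping-free profiles that preserve the sellers' utilities, it fixes the best worst-case factor at $\max\{0,1-c\}$. Capping the issued Right removes this obstacle.

**Future work.** We do not know the best factor for exactly coalition-proof profiles that may dump when $c<1$. Below $1-c$, we have only bounded the gain of a coalition's least rewarded member. Our results assert that good equilibria exist. They do not say which equilibrium traders will reach, and we do not claim subgame perfection. Time-dependent supply and an unknown horizon also remain to be treated.

## A A Profitable Deviation from Greedy

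Let $M_b$ be the current Money of buyer $b$. Under Greedy, each seller offers $g_s$ at the price $p$ solving

$$
p+\sum_b(pR_b-M_b)^+=\sum_bM_b .
$$

Right is also priced at $p$. Buyers offer the Right they cannot afford to use, and spend all their Money.

Take $T=2$, one seller, and three buyers with incomes $(9/10,\,0,\,1/10)$. Use the proportional mechanism with Claims $(6/5,\,3/2,\,3/10)$, so that the Rights are $(2/5,\,1/2,\,1/10)$.

The first price is $2/3$. Buyer 3 purchases $1/8$, of which $1/40$ is in the second stage. The second Market starts with Money $(9/10,\,1/3,\,1/10)$ and has price $53/48$. There buyer 3 purchases $24/265$.

Now let buyer 3 purchase $1/200$ less in the second stage of the first Market. The second Market then starts with Money $(9/10,\,33/100,\,8/75)$ and has price $133/120$. There he purchases $64/665$. His Claim never binds, and

$$
\frac{64}{665}-\frac{24}{265}>0.0056>\frac1{200}.
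$$

The deviation is profitable for every $c$. Thus Theorem 3.5 of Sychrovský et al. [2025], which is stated for every horizon, does not hold as stated.

## B Strategies That Do Not Use the Market Number

The strategies of Sychrovský et al. [2025] are functions of current holdings and offers only. Balanced buyers already have this form. Sellers can recover the Market number from the buyers' Money.

**Proposition B.1.** Let $\theta<1/2$ and $T\ge3N/(\theta(1-\theta))$. There are an $N$-smooth schedule and a dumping-free profile that does not use the Market number, with the same play as the Balanced profile. Any coalition with a profitable deviation from this profile also has one from the Balanced profile.

*Proof.* We first make $a_0,\dots,a_{T-1}$ pairwise distinct. Start with the schedule (9), and let $\ell(\tau)=\min\{1,(\tau-1)/(T-N)\}$. As $F_\alpha$ and $F_\beta$ have different sums, there is a real $u$ for which $uF_\alpha+(1-u)F_\beta$ has the same sum as $\ell$. For small $\varepsilon>0$,

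$$
p+\varepsilon\bigl(\ell-uF_\alpha-(1-u)F_\beta\bigr)
$$

is a positive combination of $\ell$, $F_\alpha$ and $F_\beta$. It is an $N$-smooth schedule whose first $T-N$ steps lie strictly between $0$ and $2\kappa/N$.

We may therefore perturb $a_2,\dots,a_{T-N-1}$ independently by small amounts. The remaining values are $a_0=0$, $a_1=1$ and $a_{T-i}=i\lambda$ for $1\le i\le N$. They are distinct because $\lambda>1$. A generic perturbation makes all the values distinct.

Let each seller offer $g_s$ at price $p^t$ if the current holdings are those scheduled for some Market $t$, and nothing otherwise. Such a $t$ is unique, since the buyers' total Money is then $1+a_{t-1}$. The buyers remain Balanced.

Consider a profitable deviation. Some seller is an outsider. So is some buyer $b$ with $x_b>0$, since otherwise the coalition would already receive all the Good. We show that the outsiders act exactly as Balanced traders do.

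Suppose Market $\tau$ is on schedule, and the next Market starts with the holdings scheduled for some $t$. Then all Good was sold in Market $\tau$, and so all Right was used. If $b$ had abstained, this would force $R_b=0$. His Money would then go from $m_b$ to $2m_b$, whereas all scheduled holdings give him $m_b$. Hence $m_b=0$ too, contradicting $x_b>0$.

So $b$ did not abstain, and all sellers asked $p^\tau$. The next Market starts with total Money $1+a_\tau$, which gives $t=\tau+1$.

Finally, once the holdings are scheduled for no Market, the outside seller keeps his stock, and they are never scheduled again. The same deviation is therefore profitable against the Balanced profile. ∎

For $\theta<1/2$, the fairness and coalition-proofness in Theorem 3.13(b) thus hold without the Market number. The prices equal to one are replaced by prices arbitrarily close to one. Taking $N=1$ and using Theorem 3.4 gives a $\theta$-fair equilibrium of this form for every $c>0$ and every $T\ge6/\theta$.
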